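\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nmin}{n_{\mathrm{min}}}
\newcommand{\REval}{\texttt{R-Eval}}
\newcommand{\RAuto}{\texttt{R-AutoEval}}
\newcommand{\RPlus}{\texttt{R-AutoEval+}}

\title{A Short Proof of the Efficiency Guarantee for\\ Adaptive Prediction-Powered AutoEval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certifying that a model has low risk takes human labels, and an automated judge can reduce how many are needed. The \RPlus{} method of Park, Zecchin and Simeone learns how far to rely on such a judge. Their main theorem says that, as the error probability tends to zero, the method needs to first order no more labels than the best fixed level of reliance. We give a short, self-contained proof. The regret assumption makes one series of small negative powers of the e-value integrable, and bounding each term of the series by its sum bounds the rejection time at every error level at once. The proof uses no auxiliary e-value, numeraire inequality, Wald identity or overshoot estimate. The same argument with positive powers shows that the limit in the theorem exists and that the bound is an equality.
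\end{abstract}

\section{Introduction}

\subsection{Context and Motivation}

A reliable evaluation procedure may declare that the risk $R$ of a model is at most a target $\alpha$, but must do so with probability at most $\delta$ when $R>\alpha$. \REval{} \citep{wsr} achieves this by betting on human-labeled losses. \RAuto{} \citep{einbinder} adds labels from an autoevaluator and removes their bias by prediction-powered inference \citep{ppi}. Since a poor autoevaluator can make matters worse, Park, Zecchin and Simeone \citep{park} proposed \RPlus{}, which runs $S$ bettors with different levels of reliance on the autoevaluator and weights them by their wealth.

The main theorem of \citep{park}, stated there informally as Theorem~1 and formally as Theorem~3, bounds the expected number of human labels that \RPlus{} uses. Its proof \citep[App.~F.2]{park} adapts an argument of Waudby-Smith, Sandoval and Jordan \citep{wsj} that controls deviations of the log-wealth in both directions. To do so it introduces a clipped e-value, and it imports a numeraire inequality and a moment inequality. One can instead reduce the bound to the single-bettor theorem of \citep{wsj}, but this leaves the work inside the cited theorem. The shortest alternative we know is the bounded-stopping argument of renewal theory \citep{gut}, a form of which was recently used for betting tests by Orabona \citep{orabona}.

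\subsection{Overview of the Main Results}

Let $E_n$ be the e-value of \RPlus{} after $n$ human labels. Its \emph{rejection time} and \emph{sample complexity} are
\begin{equation}\label{eq:nmin}
\tau_\delta=\inf\{n\ge 1: E_n\ge 1/\delta\},\qquad \nmin(\delta)=\E[\tau_\delta],
\end{equation}
where $\delta\in(0,1)$ and the expectation is under a fixed data distribution with $R\le\alpha$. Let $g$ be the largest expected log-payoff that a constant bet achieves at any of the $S$ levels of reliance.

\begin{theorem}[Informal]
If the bettor at the best level of reliance has sublinear regret, then $\nmin(\delta)/\log(1/\delta)\to 1/g$ as $\delta\to0^+$.
\end{theorem}

The upper bound is the theorem of \citep{park}. Our proof of it rests on the series
\[
Z=\sum_{n\ge0}\big(e^{an}/E_n\big)^t,\qquad 0<a<g.
\]
For small $t>0$ the means of its terms decay geometrically, so $\E[Z]<\infty$. No term exceeds the sum, so $\log E_n\ge an-t^{-1}\log Z$ for all $n$. The test has therefore rejected by the time this line reaches $\log(1/\delta)$. For the lower bound, we take $a>g$ and invert the ratio.

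Bounding a maximum by a sum of exponentials is a classical device \citep{chernoff,chang}. Our contribution is to show that it suffices for the whole theorem. The e-value is never evaluated at a random time inside an expectation, and the fact that $\tau_\delta$ is a stopping time is never used. Table~\ref{tab:compare} compares the ingredients, and Appendix~\ref{app:related} discusses earlier work in more detail.

\begin{table}[t]
\caption{What each argument needs beyond the telescoping identity \eqref{eq:mix} and the regret assumption.}
\label{tab:compare}
\centering\small
\begin{tabular}{p{0.21\textwidth}p{0.52\textwidth}l}
\toprule
\textbf{argument} & \textbf{ingredients} & \textbf{conclusion}\\
\midrule
Original \citep{park,wsj} & clipped e-value, two-sided tail sum, numeraire inequality, Chebyshev--Nemirovski inequality & upper bound\\
Bounded stopping (see Appendix~\ref{app:related}) & truncated stopping time, overshoot bound, Wald's identity, removal of the truncation & upper bound\\
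This paper & $e^y\le1+y+y^2$ for $|y|\le1$, geometric series & exact limit\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries: Testing-By-Betting and \RPlus{}}

This section recalls the method and the theorem of \citep{park}.

\subsection{Effective Observations and E-Values}

Fix a loss $\ell$ with values in $[0,1]$, a target $\alpha\in(0,1)$, an autoevaluator $f$, and reliance factors $0=\rho_1<\dots<\rho_S=1$. Round $i$ supplies a labeled pair $(X_i,Y_i)$ and a fixed number $r$ of unlabeled inputs $\tilde X_{i,1},\dots,\tilde X_{i,r}$, each distributed as $X_i$. The rounds are i.i.d. The \texttt{PPI++} observations \citep{ppipp}
\[
\ell^f_{s,i}=\ell(X_i,Y_i)+\rho_s\Big(\frac1r\sum_{j=1}^r\ell(\tilde X_{i,j},f(\tilde X_{i,j}))-\ell(X_i,f(X_i))\Big)
\]
lie in $[-\rho_s,1+\rho_s]$ and have mean $R=\E[\ell(X_1,Y_1)]$. A bet $\lambda\in\Lambda_s=[0,1/(1+\rho_s-\alpha))$ has payoff $h_{s,i}(\lambda)=1-\lambda(\ell^f_{s,i}-\alpha)$, which satisfies
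\begin{equation}\label{eq:range}
0<1-\lambda(1+\rho_s-\alpha)\le h_{s,i}(\lambda)\le K:=\frac{3}{1-\alpha}.
\end{equation}

Bettor $s$ chooses $\lambda_{s,i}\in\Lambda_s$ from the data of the earlier rounds and has wealth $E_{s,n}=\prod_{i=1}^n h_{s,i}(\lambda_{s,i})$, with $E_{s,0}=1$. \REval{} thresholds $E_{1,n}$ at $1/\delta$, and \RAuto{} thresholds $E_{S,n}$. Given positive initial weights $w_{s,0}$ that sum to one, \RPlus{} thresholds
\begin{equation}\label{eq:def}
E_n=\prod_{i=1}^n\sum_{s=1}^S w_{s,i}\,h_{s,i}(\lambda_{s,i}),
\qquad
w_{s,i}=\frac{w_{s,0}E_{s,i-1}}{\sum_{s'=1}^S w_{s',0}E_{s',i-1}},
\end{equation}
with $E_0=1$. Thresholding the running maximum of $E_n$ gives the same rejection time.

\subsection{The Sample Efficiency Guarantee}

Assume $R\le\alpha$ throughout, and define the growth rates
\[
g_{s,\star}=\sup_{\lambda\in\Lambda_s}\E[\log h_{s,1}(\lambda)],\qquad g=\max_{s=1,\dots,S}g_{s,\star}.
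\]
The function being maximized is concave, vanishes at $\lambda=0$, and has slope $\alpha-R$ there. Hence all the rates are positive if $R<\alpha$, and all vanish if $R=\alpha$. We set $1/0=\infty$. The assumptions of \citep{park} on bettor $s$ refer to a maximizer $\lambda_{s,\star}\in\Lambda_s$.
\begin{itemize}
\item[(A1)] There is a deterministic sequence $c_n=o(n)$, not depending on $\delta$, such that almost surely
\[
\sum_{i=1}^n\log h_{s,i}(\lambda_{s,\star})-\log E_{s,n}\le c_n\qquad\text{for all }n\ge0.
\]
\item[(A2)] The variable $\log h_{s,1}(\lambda_{s,\star})$ has a finite central moment of some order $\sigma>2$.
\end{itemize}
The regret bound in (A1) is deterministic, as it is in \citep{wsj} and in the proof in \citep{park}. If the regret is only required to be $o(n)$ on each data sequence separately, the theorem below is false (Example~\ref{ex:regret} in Appendix~\ref{app:scope}).

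\begin{theorem}[Sample complexity of \RPlus{} \protect{\citep[Theorem~3]{park}}]\label{thm:source}
If (A1) and (A2) hold for every $s$, then
\[
\lim_{\delta\to0^+}\frac{\nmin(\delta)}{\log(1/\delta)}\le\min_{s=1,\dots,S}\frac{1}{g_{s,\star}}.
\]
\end{theorem}

\section{\RPlus{}: Efficiency Guarantees from a Geometric Series}

We prove the following statement, which contains Theorem~\ref{thm:source}.

\begin{theorem}[Exact sample complexity of \RPlus{}]\label{thm:main}
If (A1) holds for one index $s$ with $g_{s,\star}=g$, then
\[
\lim_{\delta\to0^+}\frac{\nmin(\delta)}{\log(1/\delta)}=\frac1g=\min_{s=1,\dots,S}\frac{1}{g_{s,\star}}.
\]
\end{theorem}

Secs.~\ref{sec:useful} and~\ref{sec:upper} replace the whole of the original proof, which bounds the limit superior. Sec.~\ref{sec:lower} adds the matching lower bound, and with it the existence of the limit. Assumption (A2) is omitted because \eqref{eq:range} makes it automatic. It is not needed for a maximizer at the right endpoint of $\Lambda_s$ either (Appendix~\ref{app:endpoint}).

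\subsection{Useful Properties}\label{sec:useful}

The $i$-th factor of the product in \eqref{eq:def} equals $\sum_s w_{s,0}E_{s,i}\big/\sum_s w_{s,0}E_{s,i-1}$. As in \citep{cover,park}, the product telescopes:
\begin{equation}\label{eq:mix}
E_n=\sum_{s=1}^S w_{s,0}E_{s,n}.
\end{equation}
We need one more standard fact.

\begin{lemma}[Small exponential moments]\label{lem}
Let $0<\eps\le B$ and $0<t\le\eps/(2B^2)$. Every random variable $V$ with $|V|\le B$ and $\E[V]\le-\eps$ satisfies $\E[e^{tV}]\le\kappa:=1-t\eps/2<1$.
\end{lemma}
\begin{proof}
We have $|tV|\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$. So $\E[e^{tV}]\le1-t\eps+t^2B^2\le\kappa$.
\end{proof}

\subsection{Upper Bound on the Sample Complexity}\label{sec:upper}

There is nothing to prove if $g=0$. Otherwise fix $\eps\in(0,g)$, and let $s$ be the index in Theorem~\ref{thm:main}. The variables
\[
V_i=g-\eps-\log h_{s,i}(\lambda_{s,\star})
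\]
are i.i.d., are bounded by \eqref{eq:range}, and have mean $-\eps$. Lemma~\ref{lem} gives $t>0$ with $\E[e^{tV_1}]\le\kappa<1$. By \eqref{eq:mix} and (A1), we have $E_n\ge w_{s,0}\exp\big((g-\eps)n-c_n-\sum_{i\le n}V_i\big)$. Hence
\begin{equation}\label{eq:Z}
Z=\sum_{n\ge0}\Big(\frac{e^{(g-\eps)n}}{E_n}\Big)^t
\qquad\text{satisfies}\qquad
\E[Z]\le C:=w_{s,0}^{-t}\sum_{n\ge0}e^{tc_n}\kappa^n.
\end{equation}
The constant $C$ does not depend on $\delta$, and it is finite because $c_n=o(n)$.

The first term of $Z$ is $1$, and every term is at most $Z$. Thus $\log Z\ge0$, and $\log E_n\ge(g-\eps)n-t^{-1}\log Z$ for all $n$. It follows that
\begin{equation}\label{eq:tau_upper}
\tau_\delta\le1+\frac{\log(1/\delta)+t^{-1}\log Z}{g-\eps}.
\end{equation}
Take expectations, using $\E[\log Z]\le\E[Z]\le C$, and divide by $\log(1/\delta)$. Letting $\delta\to0^+$ and then $\eps\to0^+$ gives
\[
\limsup_{\delta\to0^+}\frac{\nmin(\delta)}{\log(1/\delta)}\le\frac1g.
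\]

\subsection{Matching Lower Bound}\label{sec:lower}

This half holds for arbitrary betting strategies. Fix $\eps>0$. Adding $\eps$ to a payoff gives a multiple of the payoff of a smaller bet:
\begin{equation}\label{eq:shift}
h_{s,i}(\lambda)+\eps=(1+\eps)\,h_{s,i}\big(\lambda/(1+\eps)\big).
\end{equation}
So $\log(h_{s,i}(\lambda)+\eps)-g-2\eps$ has mean at most $\log(1+\eps)-2\eps\le-\eps$. It is also bounded uniformly in $s$ and $\lambda\in\Lambda_s$, since $\eps\le h_{s,i}(\lambda)+\eps\le K+\eps$. Lemma~\ref{lem} therefore gives new constants $t>0$ and $\kappa<1$ such that
\[
\E\Big[\Big(\frac{h_{s,i}(\lambda)}{e^{g+2\eps}}\Big)^t\Big]\le\kappa\qquad\text{for all $s$ and all }\lambda\in\Lambda_s.
\]
The bet $\lambda_{s,i}$ is fixed by the earlier rounds, which are independent of round $i$. Conditioning on them and using induction, we get $\E[(E_{s,n}/e^{(g+2\eps)n})^t]\le\kappa^n$. By \eqref{eq:mix}, $E_n^t\le\max_sE_{s,n}^t\le\sum_sE_{s,n}^t$. Hence
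\[
Z'=\sum_{n\ge0}\Big(\frac{E_n}{e^{(g+2\eps)n}}\Big)^t
\qquad\text{satisfies}\qquad
\E[Z']\le\frac{S}{1-\kappa}.
\]
As before, $0\le\log Z'\le Z'$, and $\log E_n\le(g+2\eps)n+t^{-1}\log Z'$ for all $n$. It follows that
\begin{equation}\label{eq:tau_lower}
\tau_\delta\ge\frac{\log(1/\delta)-t^{-1}\log Z'}{g+2\eps}.
\end{equation}
Taking expectations and the same two limits gives $\liminf_{\delta\to0^+}\nmin(\delta)/\log(1/\delta)\ge1/g$. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Comparison with \REval{} and \RAuto{}}

The informal Theorem~1 of \citep{park} compares \RPlus{} with its two baselines. This comparison also needs no outside result.

\begin{corollary}\label{cor}
If $R<\alpha$ and (A1) holds for every $s$, then
\[
\lim_{\delta\to0^+}\frac{\nmin(\delta)}{\min\{\nmin^{\REval}(\delta),\,\nmin^{\RAuto}(\delta)\}}
=\frac{\max\{g_{1,\star},g_{S,\star}\}}{g}\le1.
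\]
If $g>\max\{g_{1,\star},g_{S,\star}\}$, then \RPlus{} has strictly smaller sample complexity than both baselines for all sufficiently small $\delta$.
\end{corollary}
\begin{proof}
The proof of Theorem~\ref{thm:main} applies unchanged to a single bettor with weight one. After division by $\log(1/\delta)$, the three sample complexities therefore tend to $1/g$, $1/g_{1,\star}$ and $1/g_{S,\star}$.
\end{proof}

When a baseline already has rate $g$, the ratio tends to one. Under (A1) and (A2) it can do so from above (Example~\ref{ex:tie} in Appendix~\ref{app:scope}), so in this case the informal comparison has to be read to first order.

\section{Conclusion and Further Discussions}

The efficiency guarantee of \RPlus{} follows from the integrability of the series \eqref{eq:Z}, and a second series of the same kind shows that the guarantee is tight. The bounds \eqref{eq:tau_upper} and \eqref{eq:tau_lower} hold path by path. For strategies that do not depend on $\delta$, applying them along a sequence $\eps\to0^+$ also gives $\tau_\delta/\log(1/\delta)\to1/g$ almost surely.

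The analysis has three limitations: (\emph{i}) like the original theorem, it identifies only the leading term, at a fixed data distribution; (\emph{ii}) it treats a finite set of reliance factors; and (\emph{iii}) its criterion for strict improvement is stated in terms of growth rates. The link between that criterion and the accuracy of the autoevaluator is discussed in \citep{park} through a Taylor approximation. It is not part of their formal theorem, and we do not prove it here.

\begin{thebibliography}{99}

\bibitem{agrawal}
S.~Agrawal, A.~Ram, and A.~Ramdas.
On stopping times of power-one sequential tests: Tight lower and upper bounds.
arXiv:2504.19952, version of December 2026.

\bibitem{ppi}
A.~N. Angelopoulos, S.~Bates, C.~Fannjiang, M.~I. Jordan, and T.~Zrnic.
Prediction-powered inference.
\emph{Science}, 382(6671):669--674, 2023.

\bibitem{ppipp}
A.~N. Angelopoulos, J.~C. Duchi, and T.~Zrnic.
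PPI++: Efficient prediction-powered inference.
arXiv:2311.01453, 2023.

\bibitem{arnold}
S.~Arnold, P.~Masini, and J.~Ziegel.
Multivariate betting: Leveraging the covariance for sequential mean testing.
arXiv:2612.14533, 2026.

\bibitem{bell}
R.~M. Bell and T.~M. Cover.
Competitive optimality of logarithmic investment.
\emph{Mathematics of Operations Research}, 5(2):161--166, 1980.

\bibitem{chang}
C.-S. Chang.
Stability, queue length, and delay of deterministic and stochastic queueing networks.
\emph{IEEE Transactions on Automatic Control}, 39(5):913--931, 1994.

\bibitem{chernoff}
H.~Chernoff.
A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.
\emph{Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem{cover}
T.~M. Cover and E.~Ordentlich.
Universal portfolios with side information.
\emph{IEEE Transactions on Information Theory}, 42(2):348--363, 1996.

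\bibitem{einbinder}
B.-S. Einbinder, L.~Ringel, and Y.~Romano.
Semi-supervised risk control via prediction-powered inference.
arXiv preprint, 2024.

\bibitem{gut}
A.~Gut.
\emph{Stopped Random Walks: Limit Theorems and Applications}.
Springer, 1988.

\bibitem{lai}
T.~L. Lai.
Asymptotic optimality of invariant sequential probability ratio tests.
\emph{Annals of Statistics}, 9(2):318--333, 1981.

\bibitem{orabona}
F.~Orabona.
Optimal priors for betting tests with bounded payoffs: An exact expected-time characterization.
arXiv:2610.25821, 2026.

\bibitem{park}
S.~Park, M.~Zecchin, and O.~Simeone.
Adaptive prediction-powered AutoEval with reliability and efficiency guarantees.
In \emph{NeurIPS}, 2025. arXiv:2505.18659.

\bibitem{ramdas}
A.~Ramdas.
Log-optimal two-sample testing by betting.
arXiv:2611.19062, 2026.

\bibitem{sandoval}
R.~J. Sandoval, I.~Waudby-Smith, and M.~I. Jordan.
Multi-armed sequential hypothesis testing by betting.
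arXiv:2603.17925, 2026.

\bibitem{shekhar}
S.~Shekhar.
Optimal anytime-valid tests for composite nulls.
arXiv:2512.20039, 2025.

\bibitem{wsr}
I.~Waudby-Smith and A.~Ramdas.
Estimating means of bounded random variables by betting.
\emph{Journal of the Royal Statistical Society, Series B}, 86(1):1--27, 2024.

\bibitem{wsj}
I.~Waudby-Smith, R.~Sandoval, and M.~I. Jordan.
Universal log-optimality for general classes of e-processes and sequential hypothesis tests.
arXiv:2504.02818, 2025.

\end{thebibliography}

\appendix

\section{Further Related Work}\label{app:related}

\textbf{Rejection times of betting tests.}
The single-bettor case of Theorem~\ref{thm:main} is due to \citep{wsj}, who allow unbounded payoffs under a moment condition. Regret bounds are also turned into expected rejection times by Shekhar \citep{shekhar} for composite nulls and by Ramdas \citep[Theorem~8.1]{ramdas} for two-sample tests. The latter also obtains the almost-sure limit. General lower bounds and conditions for attaining them are given in \citep{agrawal}, and a multi-armed problem is treated in \citep{sandoval}. For mixtures of constant bets, Orabona \citep{orabona} proves a finer formula that is uniform over alternatives. He too keeps payoffs away from zero by shrinking the bet, which is the role of \eqref{eq:shift}. Arnold, Masini and Ziegel \citep{arnold} note that an average of wealth processes grows at the rate of its fastest component, so the constant in our lower bound is the expected one.

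\textbf{Bounded stopping.}
In our setting the renewal argument would run as follows. One bounds $c_n$ by $\eps n$ plus a constant and stops the random walk $\sum_i\log h_{s,i}(\lambda_{s,\star})$ at $\min\{\tau_\delta,k\}$. One then bounds the walk one step before stopping, adds a bound on the last step, applies Wald's identity, and lets $k\to\infty$. This is also short, and our saving over it is mainly in the tools required: Sec.~\ref{sec:upper} only computes moments at fixed times. Wald's identity also does not directly give the lower bound for \RPlus{}, because the bettor who carries the mixture over the threshold is random. The series argument treats both bounds alike.

\textbf{Sums of exponentials.}
Lemma~\ref{lem} is the usual first step of a Chernoff bound \citep{chernoff}. Summing such bounds over time to control the maximum of a process with negative drift is standard in queueing theory \citep{chang}. Lai \citep{lai} obtains moments of stopping times from the last time a log-likelihood ratio deviates from linear growth. The variable $\log Z$ plays a similar part here.

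\section{Scope of the Assumptions}\label{app:scope}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{Optimal Bets at the Endpoint}\label{app:endpoint}

Suppose that $\lambda_{s,\star}=1/(1+\rho_s-\alpha)$ is allowed in (A1), and that $h=h_{s,1}(\lambda_{s,\star})$ has $\E[\log h]=g$. Then $\log h$ is integrable but may be unbounded below. Sec.~\ref{sec:upper} used boundedness only to find $t>0$ with $\E[e^{tV_1}]<1$, and such a $t$ still exists.

Indeed, \eqref{eq:shift} gives $\E[\log(1+\eta/h)]\le\eta$ for every $\eta>0$. Dividing by $\eta$ and applying Fatou's lemma as $\eta\to0^+$ gives $\E[1/h]\le1$, a familiar property of log-optimal bets \citep{bell}. Hence $V_1$ and $e^{V_1}$ are integrable. For $0<t\le1$, convexity gives $V_1\le(e^{tV_1}-1)/t\le e^{V_1}-1$. By dominated convergence, $(\E[e^{tV_1}]-1)/t\to-\eps$ as $t\to0^+$. So Theorem~\ref{thm:main} holds in this case too.

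\subsection{Two Examples}

In both examples the human loss $\ell_i=\ell(X_i,Y_i)$ is uniform on $[0,1]$ and the autoevaluated loss is identically zero, so that $\ell^f_{s,i}=\ell_i$ for every $s$. Let $G(\lambda)=\E[\log(1-\lambda(\ell_1-\alpha))]$. At $\alpha=1/2$, Jensen's inequality gives $G(1/2)<0$. By continuity we can fix $\alpha>1/2$ for which this still holds. Since $G$ is concave with $G(0)=0$ and $G'(0)>0$, it has a maximizer $\lambda_\star\in(0,1/2)$. This bet lies in every $\Lambda_s$, all the rates equal $g=G(\lambda_\star)>0$, and (A2) holds.

\begin{example}[Sublinear regret on each sequence is not enough]\label{ex:regret}
Let $N=\lceil1/\ell_1\rceil$ if $\ell_1>0$, and $N=1$ otherwise. Every bettor bets $0$ in rounds $1,\dots,N$ and $\lambda_\star$ afterwards. On each data sequence the regret is constant from round $N$ on, and is therefore $o(n)$. However, $E_n=1$ for $n\le N$, so $\nmin(\delta)\ge\E[N]=\infty$ for every $\delta\in(0,1)$.
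\end{example}

\begin{example}[A baseline with the best rate can be faster]\label{ex:tie}
Let $S=2$ and $w=w_{1,0}<1/K$. Bettor 1 always bets $\lambda_\star$. Bettor 2 bets $0$ in the first $k$ rounds and $\lambda_\star$ afterwards. Both satisfy (A1) with $c_n=k\log K$. For $n\ge k$, \eqref{eq:mix} gives
\[
E_n=UE_{1,n},\qquad U=w+(1-w)/E_{1,k}.
\]
Lemma~\ref{lem}, applied to $-\log h_{1,1}(\lambda_\star)$, gives $t\in(0,1]$ and $\kappa<1$ with $\E[E_{1,k}^{-t}]\le\kappa^k$ for all $k$. By Jensen's inequality and the subadditivity of $x\mapsto x^t$, we have $\E[\log U]\le t^{-1}\log(w^t+\kappa^k)$. We can therefore fix $k$ with $\E[\log U]<-\log K$.

Let $\delta<K^{-k}$, so that $\tau_\delta>k$. Wald's identity \citep{gut} states that a sum of i.i.d.\ integrable variables, stopped at a stopping time $\nu$ of finite mean, has expectation $\E[\nu]$ times the mean of one term. Both rejection times have finite mean by Sec.~\ref{sec:upper}. When \RPlus{} rejects we have $E_{1,n}\ge1/(\delta U)$, and when \REval{} rejects we have $E_{1,n}\le K/\delta$. Applying the identity to $\log E_{1,n}$ at these two times gives
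\[
g\,\nmin(\delta)\ge\log(1/\delta)-\E[\log U]>\log(1/\delta)+\log K\ge g\,\nmin^{\REval}(\delta).
\]
\end{example}

\end{document}
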